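# Cardinality Constrained Cuts: Lower Bounds on the Number of Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the smaller shore of a cut in the complete graph $K_n$ must have one of several prescribed cardinalities, and that these cardinalities leave $g\ge1$ gaps. Then $O(g)$ inequalities of a type introduced by Stephan cut off all forbidden cuts. We show that, in the space of edge variables, $\Omega(g/\log(n/g))$ inequalities are always necessary. If the gap lengths agree up to a constant factor, or if $g=\Omega(n)$, then $\Omega(g)$ are necessary. The bounds allow arbitrary real coefficients, and they hold even if the whole cut polytope is given for free. The same argument shows that, without auxiliary variables, the least number of quadratic inequalities that single out the even vectors of $\{0,1\}^n$ is $\Theta(n)$.

## 1 Introduction, Basics, and Results

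The number of inequalities needed to impose a cardinality constraint depends on the variables at hand. For subsets of a finite set, Grötschel's cardinality forcing inequalities [7] are exponentially many in general. This cannot be avoided: by Jeroslow [9], it takes $2^{n-1}$ linear inequalities to separate the even vectors of $\{0,1\}^n$ from the odd ones. For the shores of a cut, however, Stephan [17] strengthened the cardinality forcing inequalities to a very small class. In this paper we ask how much smaller such a class can be.

Let $K_n=(V,E)$ be the complete graph. For $S\subseteq V$, let $\delta(S)$ be the cut with shores $S$ and $V\setminus S$. Let $c=(c_1,\dots,c_m)$ be a *cardinality sequence*, that is, a sequence of integers with $1\le c_1<\dots<c_m\le n/2$. A cut is *feasible* if one of its shores has cardinality $c_p$ for some $p$. The convex hull of the incidence vectors of the feasible cuts is the *node cardinality constrained cut polytope* $P^c_{\rm Cut}(E)$. The inequalities of [17, Theorem 3.7] are

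$$x(E)-(n-a-b)\,x(\delta(s))\le ab, \tag{1}$$

where $s\in V$ and $(a,b)=(c_p,c_{p+1})$.

We denote by $\tau(n,c)$ the least number of linear inequalities on $\mathbb R^E$ that are valid for $P^c_{\rm Cut}(E)$ and together cut off every infeasible cut. Every integer programming formulation in the edge variables contains at least $\tau(n,c)$ inequalities that are not valid for the ordinary cut polytope. Thus $\tau(n,c)$ is a relative version of the relaxation complexity of Kaibel and Weltge [10], in which only the cardinality constraint is paid for.

An index $p$ with $c_{p+1}-c_p\ge2$ is a *gap*, and $c_{p+1}-c_p$ is its *length*. Let $g$ be the number of gaps. Let $g^*$ be the largest number of gaps whose lengths lie in a common interval $[2^j,2^{j+1})$, $j\in\mathbb N$.

**Theorem 1.1.** *There is an absolute constant $\gamma>0$ such that, for every $n$ and every cardinality sequence $c$ with $g\ge1$,*

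$$\frac{\gamma\, g}{2\log_2(n/g)}\;\le\;\gamma\, g^*\;\le\;\tau(n,c)\;\le\;2g+2 .$$

If the longest gap is at most $\rho$ times as long as the shortest, then $g^*\ge g/(2+\log_2\rho)$. This gives the following consequence.

**Corollary 1.2.** *For sequences with $g\ge1$, we have $\tau(n,c)=\Theta(g)$ if the ratio of any two gap lengths is bounded by a constant, or if $g=\Omega(n)$.*

The corollary covers every arithmetic progression with difference at least $2$. It also covers every sequence whose forbidden cardinalities between $c_1$ and $c_m$ are isolated, wherever they lie. In these cases no valid inequalities improve on (1) by more than a constant factor in number.

Section 2 reduces Theorem 1.1 to a statement on quadratic inequalities and relates it to earlier work. Section 3 proves that statement. Section 4 discusses its scope and the remaining logarithmic factor.

## 2 From Cuts to Quadratic Inequalities

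We identify a set with its incidence vector $y$, so that a real polynomial can be evaluated on sets. We may always take the polynomial to be multilinear. The subsets of $V$ of cardinality $k$ form *level* $k$.

Fix $N\subseteq\{0,\dots,n\}$. A polynomial of degree at most $2$ is *admissible* if it is nonnegative on all levels in $N$. An integer $k\notin N$ is *$W$-enclosed* if there are $a,b\in N$ with

$$k-W\le a<k<b\le k+W.$$

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $W\ge2$ be an integer, and let $K$ be a set of $W$-enclosed integers, any two of which differ by at least $W$. Let $q_1,\dots,q_t$ be admissible. If every $S\subseteq V$ with $|S|\in K$ satisfies $q_i(S)<0$ for some $i$, then $|K|\le Ct$.*

*Proof of Theorem 1.1.* Fix $s\in V$. If the shore of a cut not containing $s$ has cardinality $u$, then $x(\delta(s))=u$ and $x(E)=u(n-u)$. Hence (1) says that $(u-a)(u-b)\ge0$. For each gap $p$, take (1) with $(a,b)=(c_p,c_{p+1})$ and with $(a,b)=(n-c_{p+1},n-c_p)$. Together with

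$$c_1(n-c_1)\le x(E)\le c_m(n-c_m),$$

these inequalities are satisfied by exactly the feasible cuts. So $\tau(n,c)\le2g+2$.

For the lower bound, substitute $x_{uv}=y_u+y_v-2y_uy_v$. The slack of a valid inequality becomes an admissible polynomial for $N=\{c_1,\dots,c_m\}$. Consider $g^*$ gaps with lengths in $[2^j,2^{j+1})$, in increasing order of position. Let $K$ consist of the numbers $c_p+1$ for the first, third, fifth, and so on, of these gaps. Every cut with a shore of cardinality in $K$ is infeasible. Theorem 2.1 with $W=2^{j+1}$ yields $\tau(n,c)\ge g^*/(2C)$.

Finally, the gap lengths sum to at most $n/2$. So at least $g/2$ of them lie in $[2,n/g]$, and $g^*\ge g/(2\log_2(n/g))$. $\square$

Taking for $N$ the even numbers gives the quadratic counterpart of Jeroslow's theorem.

**Corollary 2.2.** *The least number of inequalities of degree at most $2$ in $y_1,\dots,y_n$ whose common solutions in $\{0,1\}^n$ are the vectors of even weight is $\Theta(n)$.*

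*Proof.* Apply Theorem 2.1 with $W=2$ to the odd numbers below $n$. Conversely, the inequalities $(\sum_jy_j-k)^2\ge1$ for odd $k\le n$ suffice. $\square$

For arbitrary real coefficients, the best earlier lower bound in Corollary 2.2 that we know of is $\Omega(\sqrt n)$. It follows because every edge of the cube must be sliced by some $q_i$, while one quadratic polynomial slices only a fraction $O(1/\sqrt n)$ of the edges [14]. For slicing by *hyperplanes*, Xie and then Wang and Zhang recently obtained nearly linear bounds; see the account in [19]. Alon, Bergmann, Coppersmith, and Odlyzko [1] proved a linear bound for a related covering problem with $\pm1$ coefficients. Paturi and Saks [16] proved nearly linear bounds for depth-two threshold circuits with polynomially bounded weights.

Like [1] and [16], we combine the given polynomials into an object of small degree and show that it cannot oscillate often. The main additional difficulty is that real coefficients provide no margin between satisfied and violated inequalities.

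## 3 Three Lemmas

We shall follow the direction of the vector $(1,q_1(S))\otimes\dots\otimes(1,q_t(S))$ as $S$ moves through the levels. Lemma 3.2 allows us to scale each $q_i$ once, for all levels together, so that this direction turns noticeably near the levels in $K$. Lemma 3.3 bounds the total amount of turning. The sets $S$ will be weighted by the squared length of the vector, in the spirit of polynomial proofs of plank theorems [15]. Lemma 3.1 controls such weights.

We use two standard facts.

**(A)** There is an absolute constant $H\ge1$ such that $\|f\|_4\le H^D\|f\|_2$ for every polynomial $f$ of degree at most $D$. Here the norms refer to a uniformly random $r$-subset of a set $Y$ with $|Y|/3\le r\le2|Y|/3$. This is the hypercontractive form [3] of the logarithmic Sobolev inequality of Lee and Yau [12]; see also [4].

**(B)** If $f$ has degree at most $2$ and $Q$ is a uniformly random subset of a finite set, then
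$$\Pr\big[\,|f(Q)|\ge\tfrac12|\mathbb Ef(Q)|\,\big]\ge\tfrac1{144}.$$
This follows from Bonami's inequality $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ and the Paley–Zygmund inequality [13, Chapter 9].

### 3.1 Sampling from Tilted Sets

A random subset $U$ of $Y$, of fixed cardinality $r$, is *$D$-tilted* if the function $S\mapsto\Pr[U=S]$ agrees on the $r$-subsets of $Y$ with a polynomial of degree at most $D$.

If $U$ is $D$-tilted, so is $Y\setminus U$. For $Y_0\subseteq Y$, conditionally on $U\cap Y_0$, the set $U\setminus Y_0$ is a $D$-tilted subset of $Y\setminus Y_0$. A uniformly random superset of $U$ of prescribed cardinality is also $D$-tilted. Indeed, the sum of a monomial over the $r$-subsets of a set $T$ of given size is a constant multiple of its value at $T$. By complementation, the same holds for a uniformly random subset of $U$ of prescribed cardinality.

By Hölder's inequality, (A) implies $\|f\|_2\le H^{2D}\|f\|_1$. Suppose that $U$ is $D$-tilted and $|Y|/3\le r\le2|Y|/3$. If a family $\mathcal F$ contains a fraction $\alpha$ of all $r$-subsets, then the Cauchy–Schwarz inequality gives

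$$\Pr[U\in\mathcal F]\le H^{2D}\sqrt\alpha. \tag{2}$$

The next lemma needs no assumption on the ratio $r/|Y|$.

**Lemma 3.1.** *There is an absolute integer constant $C_1\ge1$ with the following property. Let $D,W\ge1$ be integers, and let $\mathcal B$ be a family of $W$-subsets of $Y$. For $S\subseteq Y$ with $|S|\ge W$, let $\beta(S)$ be the fraction of the $W$-subsets of $S$ that belong to $\mathcal B$. If $U$ is a $D$-tilted $r$-subset of $Y$ and $r\ge C_1DW$, then*
$$\Pr[\beta(U)>\beta(Y)+\tfrac18]\le e^{-3D}.$$

*Proof.* First let $U$ be uniform, of any cardinality $r\ge W$, and put $b=\lfloor r/W\rfloor$. We can generate $U$ by drawing independent uniform $W$-sets $R_1,\dots,R_b$ and taking a uniform $r$-superset of their union. Given $U$, each $R_i$ is uniform in $U$ by symmetry. So $\beta(U)$ is the conditional expectation of $b^{-1}\sum_i\mathbf 1[R_i\in\mathcal B]$. Jensen's inequality and Hoeffding's bound on the moment generating function [8] give, for either sign and $\varepsilon>0$,

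$$\Pr[\pm(\beta(U)-\beta(Y))\ge\varepsilon]\le\exp(-2\lfloor r/W\rfloor\varepsilon^2). \tag{3}$$

Now let $U$ be $D$-tilted, and let $U_0$ be a uniform subset of $U$ of cardinality $r_0=\lceil r/2\rceil$. For large $C_1$, we have $r_0\le2|Y|/3$. Moreover, by (3), $\beta(U_0)\ge\beta(U)-1/16$ with probability at least $1/2$ given $U$. The probability in the lemma is therefore at most $2\Pr[\beta(U_0)>\beta(Y)+1/16]$.

Choose $J\ge1$ with $3/2\le|Y|/(2^{J-1}r_0)<3$. Extend $U_0$ by uniform supersets to a chain $U_0\subset\dots\subset U_J=Y$, where $|U_j|=2^jr_0$ for $j<J$. Each $U_j$ is $D$-tilted. Given $U_{j+1}$, its distribution is proportional to its unconditional distribution on the subsets of $U_{j+1}$. Thus (2) applies inside $U_{j+1}$.

The numbers $\varepsilon_j=2^{-j/4}/120$, $j\ge0$, sum to less than $1/16$. By (2) and (3),

$$\sum_{j<J}\Pr[\beta(U_j)>\beta(U_{j+1})+\varepsilon_j]\le H^{2D}\sum_{j\ge0}\exp\Big(-\frac{2^{j/2}\lfloor r_0/W\rfloor}{14400}\Big).$$

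Since $r_0/W\ge C_1D/2$, the right hand side is at most $e^{-3D}/2$ for a sufficiently large absolute $C_1$. $\square$

### 3.2 One Scale for Each Inequality

Fix integers $W\ge2$ and $D\ge4$, an admissible polynomial $q$, and a number $\sigma>0$. Let $R$ be a $W$-set that is contained in $S$ or disjoint from $S$. We call $R$ *quiet for $S$* if

$$|q(S\triangle R)-q(S)|\le\frac{\sigma}{12}\qquad\text{and}\qquad|\mathbb E\,q(S\triangle Q)-q(S)|\le\frac{\sigma}{12}, \tag{4}$$

where $Q$ is a uniformly random subset of $R$. Otherwise $R$ is *loud for $S$*. The set $S$ is *$(q,\sigma)$-flat* if at most a fraction $1/8$ of the $W$-subsets of $S$ are loud for $S$, and the same holds for the $W$-subsets of $V\setminus S$.

A family of $k$-subsets of $V$ is *visible* if some $D$-tilted $k$-subset of $V$ belongs to it with probability at least $1/D$.

**Lemma 3.2.** *Let $18C_1DW\le k,l\le n/2$, and let $k$ be $W$-enclosed. If the family of $k$-sets $S$ with $q(S)\le-\sigma$ is visible, then the family of $(q,\sigma)$-flat $l$-sets is not visible.*

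We will find two members of the first family and two of the second with the same difference. The collision of sums that produces them is familiar from codes for the binary adder channel [11].

*Proof.* Suppose both families are visible. Let $X$ and $Z$ be independent $D$-tilted sets witnessing this, with $|X|=k$ and $|Z|=l$. Let $(X',Z')$ be a conditionally independent copy of $(X,Z)$, given $X\cap Z$ and $X\cup Z$. Then

$$\chi^X+\chi^Z=\chi^{X'}+\chi^{Z'}. \tag{5}$$

By the Cauchy–Schwarz inequality, with probability at least $D^{-4}$,

$$q(X)\le-\sigma,\quad q(X')\le-\sigma,\quad\text{and }Z,Z'\text{ are flat}. \tag{6}$$

Put
$$A=Z\setminus X,\quad B=X\setminus Z,\quad U=Z\setminus Z'=X'\setminus X,\quad U'=Z'\setminus Z=X\setminus X'.$$
Then $U\subseteq A$, $U'\subseteq B$, and $|U|=|U'|$. Given $(X,Z)$, the set $B'=X'\setminus Z'$ is a $2D$-tilted $|B|$-subset of $A\cup B$, since its distribution is proportional to a product of two polynomials of degree at most $D$. Its complement in $A\cup B$ is $A'=Z'\setminus X'$. Note that $U=B'\cap A$ and $U'=A'\cap B$.

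Let $\mu=\min\{k,l\}$, and let $\beta_Z$ denote the fraction of $W$-subsets that are loud for $Z$. We apply Lemma 3.1 six times, each time discarding an event of probability at most $e^{-3D}$.

1. Condition on the larger of $X,Z$ (either one if $k=l$). Apply the lemma to the other set, taking for $\mathcal B$ the singletons in the conditioned set. As $k,l\le n/2$, we get $|X\cap Z|\le5\mu/8$. Hence $|A|,|B|\ge\mu/3$.

2. Condition on $(X,Z)$. If $|B|\le|A|$, apply the lemma to $B'$ and the singletons in $B$. Otherwise apply it to $A'$ and the singletons in $A$. In both cases $|U|=|U'|\ge\mu/9\ge2C_1DW$.

3. Given $(Z,B)$, the set $A$ is $D$-tilted in $Z$. Given $(Z,A)$, the set $B$ is $D$-tilted in $V\setminus Z$. Two applications give $\beta_Z(A)\le\beta_Z(Z)+1/8$ and $\beta_Z(B)\le\beta_Z(V\setminus Z)+1/8$.

4. Given $(X,Z,U')$, the set $U$ is $2D$-tilted in $A$. Given $(X,Z,U)$, the set $U'$ is $2D$-tilted in $B$. Two applications give $\beta_Z(U)\le\beta_Z(A)+1/8$ and $\beta_Z(U')\le\beta_Z(B)+1/8$.

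In steps 2–4 the conditioning determines the cardinality of the tilted set. We apply the lemma only when this cardinality satisfies the bound from step 1 or 2.

The pairs $(X,Z)$ and $(X',Z')$ are exchangeable, and exchanging them swaps $U$ and $U'$. So, outside an event of probability at most $12e^{-3D}$, we have $|U|\ge W$ and

$$\beta_Z(U)\le\beta_Z(Z)+\tfrac14,\qquad\beta_{Z'}(U)\le\beta_{Z'}(V\setminus Z')+\tfrac14 .$$

As $12e^{-3D}<D^{-4}$ for $D\ge4$, some outcome satisfies these bounds together with (6). Both fractions are then at most $3/8$. Hence there is a $W$-set $R\subseteq U$ that is quiet for both $Z$ and $Z'$. It is contained in $X'$ and $Z$, and disjoint from $X$ and $Z'$.

Let $L(S)=\sum_{j\in R}\partial_jq(\chi^S)$, and let $M$ be the sum of the coefficients of $y_iy_j$ in $q$ over all pairs $\{i,j\}\subseteq R$. For a uniform $u$-subset $Q$ of $R$,

$$\mathbb E\,q(S\triangle Q)-q(S)=\pm\frac uW L(S)+\frac{u(u-1)}{W(W-1)}M, \tag{7}$$

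with the minus sign if $R\subseteq S$ and the plus sign if $R\cap S=\emptyset$.

Let $a,b\in N$ enclose $k$. Use (7) with $(S,u)=(X',k-a)$ and with $(S,u)=(X,b-k)$. In both cases $1\le u\le W$, and the left hand side is at least $\sigma$ by admissibility. Thus

$$-L(X')+|M|\ge\sigma,\qquad L(X)+|M|\ge\sigma. \tag{8}$$

For $S\in\{Z,Z'\}$, condition (4) reads $|\pm L(S)+M|\le\sigma/12$ and $|\pm L(S)/2+M/4|\le\sigma/12$, with the same sign in both. Therefore $|M|\le\sigma/2$ and $|L(S)|\le5\sigma/12$.

Since $q$ has degree at most $2$, the function $L$ is affine. So (5) and (8) give

$$2\sigma\le L(X)-L(X')+2|M|=L(Z')-L(Z)+2|M|\le\tfrac{11}6\sigma,$$

a contradiction. $\square$

### 3.3 Turning of Polynomial Maps

Let $d\ge1$, and let $\Psi$ be a vector of polynomials of degree at most $d$, one of which is the constant $1$. For $k\le l$, let $(S,T)$ be uniform among the pairs with $S\subseteq T\subseteq V$, $|S|=k$, and $|T|=l$. Define

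$$\kappa(k,l)=\mathbb E\langle\Psi(S),\Psi(T)\rangle,\qquad\Delta(k,l)=1-\frac{\kappa(k,l)^2}{\kappa(k,k)\,\kappa(l,l)},$$

and extend both functions symmetrically to $k>l$.

**Lemma 3.3.** *Let $2d\le k_1\le l_1\le k_2\le\dots\le k_r\le l_r\le n-2d$ be integers with $k_r\le n/2$. Then*
$$\sum_{p=1}^r\Delta(k_p,l_p)\le54d+8d\sum_{p=1}^r\frac{l_p-k_p}{k_p}.$$

The proof starts from the known harmonic decomposition on the cube (see Filmus and Mossel [5] and, for its origins, Dunkl [6]), which we derive in the form needed. It then uses Crofton's formula, as Wegert and Trefethen [18] do for rational functions.

*Proof.* Let $\mathcal H_h$ be the space of homogeneous multilinear polynomials of degree $h$ annihilated by $\partial=\sum_j\partial_j$. We use the inner product in which the monomials are orthonormal. On the cube, the adjoint of $\partial$ multiplies a homogeneous polynomial of degree $h-1$ by $|S|-h+1$. Splitting into the kernel of $\partial$ and the image of its adjoint, and using induction on the degree, we obtain

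$$\Psi(S)=\sum_{h=0}^d\sum_f f(S)\,u_f(|S|).$$

Here $f$ runs through an orthonormal basis of $\mathcal H_h$, and $u_f$ is a vector of univariate polynomials of degree at most $d-h$. We represent the constant coordinate of $\Psi$ by the term $h=0$ alone.

For $f\in\mathcal H_h$ and $|S|=k$,

$$\sum_{j\in S}f(S\setminus\{j\})=(k-h)f(S),\qquad\sum_{j\notin S}f(S\cup\{j\})=(n-k-h)f(S).$$

The first identity uses homogeneity, and the second also uses $\partial f=0$. For $f'\in\mathcal H_{h'}$, the numbers $e(k,l)=\mathbb Ef(S)f'(T)$ therefore satisfy

$$e(k-1,l)=\frac{k-h}k\,e(k,l),\qquad e(k,l+1)=\frac{n-l-h'}{n-l}\,e(k,l).$$

Let $d\le k\le l$. If $h<h'$, then $e(h,h)=0$, and the recursions give $e(k,l)=0$. If $h>h'$, then $e(k,k)=0$ by symmetry, and again $e(k,l)=0$. If $h=h'$, then $e(h,h)=\langle f,f'\rangle/\binom nh$, and so
$$e(k,l)=\langle f,f'\rangle\frac{(k)_h(n-l)_h}{(n)_{2h}},$$
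where $(k)_h$ is the falling factorial. Let $u_h$ be the concatenation of the vectors $u_f/\sqrt{(n)_{2h}}$ over the basis of $\mathcal H_h$. Then

$$\kappa(k,l)=\sum_{h=0}^d(k)_h(n-l)_h\,\langle u_h(k),u_h(l)\rangle. \tag{9}$$

For real $z\in[2d,n-2d]$, put $\varphi_j(z)=(z-j)(n-z-j)$. Then $\varphi_0\ge\dots\ge\varphi_d\ge\varphi_0/4$. Define
$$v=(v_0,\dots,v_d),\qquad v_h=(\varphi_0\cdots\varphi_{h-1})^{1/2}u_h.$$
The curve $v$ has a coordinate equal to $1$, and $\kappa(k,k)=\|v(k)\|^2$. We claim that the spherical curve $v/\|v\|$ has length at most $27d$.

To see this, write $v_h=\lambda_hw_h$, where

$$w_h=\begin{cases}\varphi_1\varphi_3\cdots\varphi_{h-1}\,u_h&h\text{ even},\\ \sqrt{\varphi_0}\,\varphi_1\varphi_3\cdots\varphi_{h-2}\,u_h&h\text{ odd},\end{cases}\qquad
\lambda_h^2=\begin{cases}\dfrac{\varphi_0\varphi_2\cdots\varphi_{h-2}}{\varphi_1\varphi_3\cdots\varphi_{h-1}}&h\text{ even},\\[2ex] \dfrac{\varphi_2\varphi_4\cdots\varphi_{h-1}}{\varphi_1\varphi_3\cdots\varphi_{h-2}}&h\text{ odd}.\end{cases}$$

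Substitute $z=n(1-\cos\theta)/2$ with $0<\theta<\pi$, so that $\sqrt{\varphi_0}=(n/2)\sin\theta$. The coordinates of $w=(w_0,\dots,w_d)$ become trigonometric polynomials of degree at most $d$. Hence almost every hyperplane through the origin meets $w$ at most $2d$ times. By Crofton's formula, the length of $w/\|w\|$ is $\pi$ times the mean number of such intersections. So this length is at most $2\pi d$.

Up to sign, $2\log\lambda_h$ is a sum of distinct terms $\log(\varphi_j/\varphi_{j+1})$ with $j<d$. Telescoping gives $1/2\le\lambda_h\le2$ and

$$\Big|\frac{\lambda_h'}{\lambda_h}\Big|\le\varepsilon(z):=\frac12\Big(\frac1{z-d}-\frac1z+\frac1{n-z-d}-\frac1{n-z}\Big).$$

The integral of $\varepsilon$ over $[2d,n-2d]$ is at most $\ln2$. The speed of $v/\|v\|$ is

$$\frac{\operatorname{dist}(v',\mathbb Rv)}{\|v\|}\le4\,\frac{\operatorname{dist}(w',\mathbb Rw)}{\|w\|}+\varepsilon(z).$$

Its length is therefore at most $8\pi d+\ln2\le27d$, as claimed.

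Finally, let $(k,l)=(k_p,l_p)$. By (9), $\kappa(k,l)=\sum_h\zeta_h\langle v_h(k),v_h(l)\rangle$, where $0<\zeta_h\le1$ and

$$\zeta_h^2=\prod_{j<h}\Big(1-\frac{l-k}{l-j}\Big)\Big(1-\frac{l-k}{n-k-j}\Big).$$

All denominators are at least $k/2$, so $1-\zeta_h\le4d(l-k)/k$. Let $\alpha_p$ be the angle between $v(k)$ and $v(l)$. Then

$$\rho:=\frac{\kappa(k,l)}{\|v(k)\|\,\|v(l)\|}\ge\cos\alpha_p-\frac{4d(l-k)}k .$$

Consequently $\Delta(k,l)=1-\rho^2\le2(1-\rho)\le2\alpha_p+8d(l-k)/k$. The intervals $[k_p,l_p]$ do not overlap, so $\sum_p\alpha_p\le27d$. The lemma follows. $\square$

### 3.4 Proof of Theorem 2.1

We may assume $K\ne\emptyset$, so that $t\ge1$. Passing to complements if necessary, we may also assume that at least half of the elements of $K$ are at most $n/2$. Put

$$d=2t,\qquad D=4t,\qquad\eta=10^{-8},\qquad C_2=\max\{18C_1,16/\eta\},$$

and let $K_0=\{k\in K:C_2DW\le k\le n/2\}$. At most $C_2D$ elements of $K$ are smaller than $C_2DW$. Hence

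$$|K|\le2|K_0|+8C_2t, \tag{10}$$

and we may assume $K_0\neq\emptyset$.

*Scaling.* Let $\sigma_i$ be the largest $\sigma>0$ such that the family $\{S:|S|=k,\ q_i(S)\le-\sigma\}$ is visible for some $k\in K_0$. If there is any such $\sigma$, there is a largest one, because $q_i$ takes finitely many values. If there is none, put $\sigma_i=1$. Dividing $q_i$ by $\sigma_i$, we may assume that all $\sigma_i$ equal $1$.

Call $S$ *exceptional for $i$* if $q_i(S)<-1$, or if $q_i(S)<0$ and $S$ is $(q_i,1)$-flat. On every level in $K_0$, a $D$-tilted set is exceptional for $i$ with probability less than $2/D$. If $\sigma_i$ was defined as a maximum, this follows from its maximality and Lemma 3.2. Otherwise the whole family $\{q_i<0\}$ is not visible on that level.

Now let
$$\Psi=(1,q_1)\otimes\dots\otimes(1,q_t).$$
Its coordinates have degree at most $d$, and one of them is $1$. Fix $k\in K_0$. The distribution on level $k$ proportional to $\|\Psi\|^2$ is $D$-tilted. Since $2t/D=1/2$, the sets that are exceptional for no $i$ carry at least half of the weight $\|\Psi\|^2$. By hypothesis, each such set $S$ has an index $i$ with $q_i(S)<0$. For this index,

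$$-1\le q_i(S)<0\quad\text{and}\quad S\text{ is not }(q_i,1)\text{-flat}. \tag{11}$$

*A random move.* Given $S$, select $S$ or $V\setminus S$ by a fair coin, and let $R$ be a uniform $W$-subset of the selected set. By a second fair coin, let $Q$ be either $R$ or a uniformly random subset of $R$. Put $T=S\triangle Q$.

If (11) holds, then $R$ is loud with probability at least $1/16$. By (4) and (B),

$$\xi:=|q_i(T)-q_i(S)|\ge\frac1{24}\quad\text{with probability at least}\quad\frac1{16}\cdot\frac12\cdot\frac1{144}=\frac1{4608}.$$

In this event, the sine of the angle between $(1,q_i(S))$ and $(1,q_i(T))$ is at least
$$\frac{\xi}{\sqrt2\,(\sqrt2+\xi)}\ge\frac1{50}.$$
Cosines multiply under tensor products. So the angle $\vartheta$ between $\Psi(S)$ and $\Psi(T)$ also satisfies $\sin\vartheta\ge1/50$. For $S$ uniform on level $k$, we obtain

$$\mathbb E\big[\|\Psi(S)\|^2\sin^2\vartheta\big]\ge\frac{\kappa(k,k)}{2\cdot4608\cdot2500}\ge\eta\,\kappa(k,k). \tag{12}$$

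*Counting.* The displacement $u=|T|-|S|$ satisfies $|u|\le W$, and its distribution depends neither on $S$ nor on $k$. Given $u$, the pair $(S,T)$ is a uniform nested pair on the levels $k$ and $l=k+u$. With $\lambda=\kappa(k,l)/\kappa(l,l)$,

$$\kappa(k,k)\,\Delta(k,l)=\mathbb E\big[\|\Psi(S)-\lambda\Psi(T)\|^2\mid u\big]\ge\mathbb E\big[\|\Psi(S)\|^2\sin^2\vartheta\mid u\big].$$

Together with (12), this gives $\mathbb E_u\Delta(k,k+u)\ge\eta$ for every $k\in K_0$. So some fixed $u$ with $|u|\le W$ satisfies
$$\sum_{k\in K_0}\Delta(k,k+u)\ge\eta|K_0|.$$

The intervals between $k$ and $k+u$, $k\in K_0$, have disjoint interiors. Their lower ends lie between $C_2DW-W\ge C_2dW$ and $n/2$. Their upper ends are at most $n/2+W\le n-2d$. Lemma 3.3 yields

$$\eta|K_0|\le54d+\frac8{C_2}|K_0|\le108t+\frac\eta2|K_0|.$$

Thus $|K_0|\le216t/\eta$, and (10) completes the proof. $\square$

## 4 Extensions

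The lower bound uses only that the edge variables are quadratic functions of a shore. Theorem 2.1 therefore applies equally to cardinality constraints on the Boolean quadric polytope, and to node sets encoded by their induced edges or by their outgoing arcs.

The restriction to the natural variables is essential. Let $n$ be even, and permit exactly the nonempty cuts with even shores. Corollary 1.2 gives $\tau(n,c)=\Theta(n)$. On the other hand, a cut is feasible if and only if the point $(x(\delta(s)),\,n\,x(\delta(s))-x(E))$ lies in the polygon
$$\operatorname{conv}\{(u,u^2):u=2,4,\dots,n-2\}.$$
By Bogomolov, Fiorini, Maksimenko, and Pashkovich [2], this polygon has an extended formulation of size $O(\log n)$. So auxiliary continuous variables reduce the cost of this cardinality constraint exponentially.

We have not determined the order of $\tau(n,c)$ for all sequences. Lemma 3.2 provides one scale for each inequality only once $W$ is fixed, and this causes the factor $\log(n/g)$ in Theorem 1.1. For $c_p=2^p$, for instance, the theorem gives only a constant. Whether $\tau(n,c)=\Theta(g)$ holds for every sequence with $g\ge1$ remains open.
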